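\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ep}{\varepsilon}
\begin{document}

\title{Sharp probability bounds for the row $\mathcal W$-property of the extended vertical LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much is lost when the row $\mathcal W$-property in the error bounds for the extended vertical LCP is replaced by strict diagonal dominance. Let $p$ be the probability that $k+1$ independent standard Gaussian matrices of order $n$ have the row $\mathcal W$-property. If $n\to\infty$ and $k$ grows faster than every power of $\ln n$, we prove that
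\[
p^{1/((k+1)n^2)}\sim\sqrt{\frac{2e}{n}}\ \sup_{\kappa>0}\
\frac{\Gamma(\kappa/2+1)}{\Gamma(\kappa/2+1/2)}\,k^{-\kappa/n}.
\]
Diagonal dominance attains this rate if and only if $k\ge 2^{n-o(n)}$. Besides, among all criteria that test each row separately, diagonal dominance has asymptotically the largest Gaussian measure per entry. This remains true when the constant in the error bound is prescribed.
\end{abstract}

\section{Introduction}

Given $\A=(A_0,\ldots,A_k)$ with $A_j\in\R^{n\times n}$ and $\mathbf q=(q_0,\ldots,q_k)$ with $q_j\in\R^n$, the extended vertical linear complementarity problem asks for a solution of
\[
r(x):=\min\{A_0x+q_0,\ldots,A_kx+q_k\}=0,
\]
the minimum being taken componentwise. It contains the standard LCP and the vertical LCP of Cottle and Dantzig \cite{CD}. In a discrete Bellman equation there is one block for each control, so $k$ may be large.

The problem has a unique solution $x^*$ for every $\mathbf q$ exactly when $\A$ has the row $\mathcal W$-property \cite{GS}, which means that $\min_jA_jx\le0\le\max_jA_jx$ forces $x=0$. Equivalently \cite{SG}, \cite[Lemma 3.4]{WW}, all the matrices
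\begin{equation}\label{eq:mix}
D_0A_0+\cdots+D_kA_k,\qquad D_j\ge0\ \mbox{diagonal},\quad \textstyle\sum_jD_j=I,
\end{equation}
are nonsingular. Under this property, Wu and Wang \cite{WW}, following Chen and Xiang \cite{CX} and Zhang, Chen and Xiu \cite{ZCX}, proved that
\[
\|x-x^*\|_\infty\le\beta(\A)\|r(x)\|_\infty,\qquad
\beta(\A):=\max_{D_0,\ldots,D_k}\Big\|\Big(\sum_jD_jA_j\Big)^{-1}\Big\|_\infty .
\]
To make this bound explicit, both \cite{ZCX} and \cite{WW} turn to diagonal dominance. If $\tau\ge0$ and
\begin{equation}\label{eq:dd}
(A_j)_{ii}-\sum_{l\ne i}|(A_j)_{il}|>\tau\sqrt n\quad\mbox{for all }i,j,
\end{equation}
then, by \cite[Theorem 3.3]{WW},
\begin{equation}\label{eq:good}
\A\mbox{ has the row $\mathcal W$-property and }\tau\sqrt n\,\beta(\A)\le1 .
\end{equation}
Here $\sqrt n$ is included because it is the typical length of a Gaussian row.

Examples 4.2 and 4.3 of \cite{WW} have the row $\mathcal W$-property but are not diagonally dominant. This raises a question: how large a part of the class (\ref{eq:good}) does (\ref{eq:dd}) describe, and could another test on the rows describe much more?

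Put $m=k+1$ and $\theta=(\ln k)/n$, and let the $mn^2$ entries of $\A$ be independent standard Gaussian variables. Let $d_\tau$ and $p_\tau$ be the probabilities of (\ref{eq:dd}) and (\ref{eq:good}). Thus $p_0$ is the solid angle of the set of block matrices with the row $\mathcal W$-property. Throughout, $\tau$ is fixed and
\begin{equation}\label{eq:range}
n\to\infty,\qquad \ln k/\ln\ln n\to\infty,
\end{equation}
which allows every $k\ge n^c$ with $c>0$ fixed. Define
\[
Z_\kappa=\int_\R\frac{du}{\cosh^\kappa u},\qquad
\psi(\theta)=\sup_{\kappa>0}\kappa Z_\kappa e^{1-\kappa\theta},\qquad
\varphi(\tau)=\max_{\rho\ge0}(\rho-\tau)e^{(1-\rho^2)/2}.
\]
The function $\varphi$ is positive and continuous, and $\varphi(0)=1$. We show that
\[
p_0^{1/(mn^2)}\sim\frac{\psi(\theta)}{\sqrt{2\pi en}},\qquad
d_0^{1/(mn^2)}\sim\frac{2e}{\sqrt{2\pi en}},
\]
and that $\psi(\theta)=2e$ exactly when $k\ge2^n$. We also show that no test on separate rows has a better rate than (\ref{eq:dd}), for any $\tau$.

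We know of no earlier estimate of $p_0$. The closest optimality results for diagonal dominance are those of Varga \cite{Varga} and of Camion and Hoffman \cite{CH}. The latter proved that all complex matrices with prescribed moduli are nonsingular only if a permutation and a diagonal scaling make them strictly diagonally dominant. These results concern tests that see only the moduli of the entries. For real matrices with row sign changes, Rump's theory gives converses with a loss that grows with $n$, see \cite{Rump,Zhang}. Here the sets of admissible rows are arbitrary. Geometrically, they form the linear version of a well-separated family \cite{BHJ}, a notion linked to the LCP in \cite{Two}.

Section 2 estimates the probability of diagonal dominance. Section 3 proves the main results, section 4 evaluates them in some examples, and section 5 lists what remains open.

We end this section with the notation and the known results that are needed. We write $|x|$ for the Euclidean norm, $\B$ for its unit ball and $\gamma$ for the standard Gaussian measure on $\R^n$. A convex body $K$ has polar $K^\circ$ and support function $\ell_K(x)=\max_{y\in K}x\cdot y$. The differential entropy is denoted by $h$. It satisfies Gibbs' inequality $h(X)\le\E f(X)+\ln\int e^{-f}$.
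\begin{enumerate}
\item[(F1)] If a convex body $K\subset\R^n$ has centroid $0$, then $-K\subset nK$, and $\vol K\vol K^\circ\le(\vol\B)^2$ by the Blaschke--Santal\'o inequality \cite{AGM}.
\item[(F2)] If $X$ has a log-concave density and $y\ne0$, then $\xi=X\cdot y$ has a continuous log-concave tail function, and $(\E\xi^2)^{1/2}\le C\,\E|\xi|$ with an absolute constant $C$ \cite{AGM}.
\item[(F3)] If $Y$ has independent coordinates in $[-2,2]$ and $L$ is closed and convex, then $\E\exp(\operatorname{dist}(Y,L)^2/64)\le1/\PP(Y\in L)$ \cite{Tal}.
\item[(F4)] If relatively open sets $O_1,\ldots,O_n$ cover the standard simplex in $\R^n$ and $w_i>0$ on $O_i$, then they have a common point. This is the KKM lemma \cite{KKM}, applied to a closed shrinking of the cover.
\item[(F5)] A standard Gaussian matrix $G$ of order $n$ satisfies $\PP(\|G\|_2>2\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$ \cite{DS}.
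\end{enumerate}

\section{Old criterion}

The family (\ref{eq:mix}) is unchanged by the row rearrangements of \cite{ZCX}. It depends only on the convex hull of the $i$-th rows, for each $i$. We therefore call convex sets $K_1,\ldots,K_n\subset\R^n$ a \emph{row criterion of level $\tau$} if every matrix $M$ whose $i$-th row lies in $K_i$ for all $i$ is nonsingular and satisfies $\tau\sqrt n\|M^{-1}\|_\infty\le1$. Condition (\ref{eq:dd}) defines such a criterion.

\begin{prop}
Every row criterion of level $\tau$ satisfies $\prod_i\gamma(K_i)^m\le p_\tau$ for every $k$.
\end{prop}
\textbf{Proof.} The left side is the probability that, for each $i$, the $i$-th rows of all blocks lie in $K_i$. By convexity the same then holds for every matrix (\ref{eq:mix}). $\hfill\Box$

\begin{prop}
We have $d_\tau^{1/(mn^2)}\ge(1-o(1))\,2e\,\varphi(\tau)/\sqrt{2\pi en}$.
\end{prop}
\textbf{Proof.} Let $\rho>\tau$ attain $\varphi(\tau)$, and let
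\[
S=\{(a_1,a'):\ \rho\sqrt n<a_1\le\rho\sqrt n+1,\ \|a'\|_1\le(\rho-\tau)\sqrt n\}\subset\R^n .
\]
Then $d_\tau\ge\gamma(S)^{mn}$ and $\vol S=(2(\rho-\tau)\sqrt n)^{n-1}/(n-1)!$. The mean of $|a'|^2$ over $S$ is $2(\rho-\tau)^2(n-1)/(n+1)$, so the mean of $|a|^2$ is $\rho^2n+O(\sqrt n)$. Jensen's inequality gives
\[
\gamma(S)\ge(2\pi)^{-n/2}e^{-\rho^2n/2-O(\sqrt n)}\vol S,
\]
and Stirling's formula finishes the proof. $\hfill\Box$

Allowing any common sign pattern on the diagonals, as in \cite{WW}, multiplies $d_\tau$ by $2^n$ and does not affect its rate.

\section{New probability bounds}

The upper bound is obtained as follows. After a change of variables, the $i$-th rows of all blocks must be small on a set of approximate sign vectors of probability $1/(4n)$ (Lemma 3.6). Rows with this property occupy little volume (Lemma 3.5). The sharp constant comes from two entropy inequalities (Lemmas 3.2 and 3.3).

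\begin{lemma}
The function $\psi$ is continuous on $(0,\infty)$, and $\psi(\theta)=2e$ for $\theta\ge\ln2$. For $\theta<\ln2$ we have $\psi(\theta)>2e$, and the supremum is attained at the solution $\kappa$ of
\begin{equation}\label{eq:kappa}
\theta=\frac{d}{d\kappa}\ln(\kappa Z_\kappa)=\int_0^1\frac{u^\kappa}{1+u}\,du .
\end{equation}
Moreover, $\psi(\theta)\sim\sqrt{\pi e/\theta}$ as $\theta\to0$, and $\psi(a\theta)\le\psi(\theta)/a$ for $0<a\le1$.
\end{lemma}
\textbf{Proof.} The beta integral gives $\kappa Z_\kappa=2\sqrt\pi\,\Gamma(\kappa/2+1)/\Gamma(\kappa/2+1/2)$. This tends to $2$ as $\kappa\to0$ and is asymptotic to $\sqrt{2\pi\kappa}$ as $\kappa\to\infty$. Its logarithmic derivative is the integral in (\ref{eq:kappa}), which decreases strictly from $\ln2$ to $0$. This gives the value of the supremum and its asymptotics. Continuity holds because $\ln\psi$ is finite and convex. The last inequality follows from $Z_\kappa\le Z_{a\kappa}$. $\hfill\Box$

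The next lemma is a counterpart on the discrete cube of a Gaussian inequality of Bai, Wu and \"Ozg\"ur \cite{BWO}, see also \cite{Liu}. Its proof uses a randomized Knothe--Rosenblatt coupling. A limiting case is the known fact that the $\ell_1$-ball has the largest volume among convex bodies of given Rademacher mean width.

\begin{lemma}
Let $X\in\R^n$ be a bounded random vector with a bounded density. For all $\lambda,\kappa>0$,
\[
2^{-n}\sum_{s\in\{\pm1\}^n}\ln\E e^{\lambda s\cdot X}\ \ge\ \frac1\kappa\Big(h(X)+n\ln\frac{\lambda}{Z_\kappa}\Big).
\]
\end{lemma}
\textbf{Proof.} By scaling, assume $\lambda=1$. Generate signs $S_1,\ldots,S_n$ in turn by
\[
\PP(S_l=\pm1\mid X,S_{<l})=\frac{e^{\pm V_l}}{2\cosh V_l},\qquad V_l=X_l-c_l(S_{<l}),
\]
where the number $c_l(S_{<l})$ is chosen so that $\E[\tanh V_l\mid S_{<l}]=0$. Then $S$ is uniform on $\{\pm1\}^n$. Hence the law of $X$ given $S=s$ has density $\prod_le^{s_lV_l}/\cosh V_l$ with respect to the law of $X$, and so
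\[
\E e^{s\cdot X}=e^{\sum_ls_lc_l(s_{<l})}\,\E\Big[\prod_l\cosh V_l\,\Big|\,S=s\Big].
\]
Take logarithms, apply Jensen's inequality and average over $s$. The terms $s_lc_l(s_{<l})$ average to zero, so the left side of the lemma is at least $\sum_l\E\ln\cosh V_l$.

Given $X_{<l}$, the signs $S_{<l}$ are independent of $X_l$. Therefore
\[
h(X_l\mid X_{<l})=h(V_l\mid X_{<l},S_{<l})\le h(V_l)\le\ln Z_\kappa+\kappa\,\E\ln\cosh V_l .
\]
Summing over $l$ proves the lemma. $\hfill\Box$

Lemma 3.2 concerns an average over all directions, whereas the row $\mathcal W$-property controls only a fraction of order $1/n$ of them. The next lemma closes this gap.

From now on, fix $\ep$ such that $1/\ep\ge20$ is an integer. Implied constants and the meaning of ``large'' may depend on $\ep$. Let
\[
Y=s+\ep U,
\]
where $s$ is uniform on $\{\pm1\}^n$ and $U$ is independent and uniform on $[-1,1]^n$.

\begin{lemma}
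There is $t_0=t_0(\ep)$ such that the following holds whenever $t_0\le t\le n$. Let $X\in\R^n$ be bounded, with mean zero and a log-concave density. If $Y$ lies in $\{y:\PP(X\cdot y>1)\le e^{-t}\}$ with probability at least $1/(8n)$, then
\[
e^{h(X)/n}\le e^{10\ep}\,\psi(t/n)/n .
\]
\end{lemma}
\textbf{Proof.} Put $\Lambda(y)=\ln\E e^{X\cdot y}$. This function is convex and nonnegative, and $\Lambda(0)=0$. Put $t_1=(1-2\ep)t$.

\emph{Step 1: from tails to a convex set.} The first estimate is essentially \cite[Theorem 1.1]{BC}. Let $y\ne0$ and $\xi=X\cdot y$, and suppose $\PP(\xi>1)\le e^{-t}$. Choose $z\le1$ with $\PP(\xi>z)=e^{-t}$. By (F2), there is $a>0$ with $\PP(\xi>v)\le e^{-t-a(v-z)}$ for all $v$. So $a(\xi-z)+t$ is stochastically dominated by a standard exponential variable, and $\E e^{(1-\ep)(a(\xi-z)+t)}\le1/\ep$. With $\lambda_0=(1-\ep)a$ and $t$ large, this gives
\[
0\le\Lambda(\lambda_0y)\le\lambda_0-t_1 .
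\]
Round $t_1/\lambda_0\in(0,1]$ up to a multiple of $\ep$ and call the result $t_1/\lambda$. Since $\lambda\le\lambda_0$, convexity gives $\Lambda(\lambda y)/\lambda\le1-t_1/\lambda_0\le1+\ep-t_1/\lambda$.

Only $1/\ep$ values of $\lambda$ occur. Hence for one $\lambda\in[t_1,t_1/\ep]$, which we now fix, the closed convex set
\[
L=\{y:\Lambda(\lambda y)\le(1+\ep)\lambda-t_1\}
\]
satisfies $\PP(Y\in L)\ge\ep/(8n)$.

\emph{Step 2: $L$ contains a large part of a ball.} For some sign vector $s$, the cube $Q=s+[-\ep,\ep]^n$ has $\vol(L\cap Q)\ge\ep\vol Q/(8n)$. Let $r_0=\ep^3\sqrt n$. Then
\[
\vol(Q+r_0\B)\le\int e^{(r_0^2-\operatorname{dist}(y,Q)^2)/(2\ep^4)}dy
=e^{\ep^2n/2}(2\ep+\sqrt{2\pi}\ep^2)^n\le e^{2\ep n}\vol Q .
\]
The integral of $\vol(L\cap Q\cap(z+r_0\B))$ over $z\in Q+r_0\B$ equals $\vol(L\cap Q)\vol(r_0\B)$. So for some $z$, the convex body $M=L\cap(z+r_0\B)$ satisfies
\begin{equation}\label{eq:M}
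\vol M\ge e^{-3\ep n}r_0^n\vol\B .
\end{equation}
Let $M_0$ be the translate of $M$ with centroid $0$. As $\E X=0$, we can put $R=\E\ell_M(X)=\E\ell_{M_0}(X)$. We bound $R$ in two ways.

By (F1), $M_0\subset nM_1$, where $M_1=M_0\cap(-M_0)$. Take a maximal $1/2$-separated subset $\mathcal N$ of $M$ in the norm with unit ball $M_1$. Comparing volumes shows that it has at most $(4n+1)^n$ points, and maximality gives $M\subset\mathcal N+\frac12M_0$. Since $\E e^{\lambda X\cdot y}\le e^{2\lambda}$ on $L$,
\[
R\le\E\max_{y\in\mathcal N}X\cdot y+\frac R2\le2+\frac{n\ln(4n+1)}{\lambda}+\frac R2 .
\]
Thus $R=O(n\ln n/t)$.

Next, for $y\in L$, Jensen's inequality gives $e^{\lambda\E(X\cdot y)_+}\le1+e^{2\lambda}$, so $\E|X\cdot y|=2\E(X\cdot y)_+\le6$. By (F2), $|\Sigma^{1/2}y|\le6C$, where $\Sigma$ is the covariance of $X$. Hence $R\le6C\,\E|\Sigma^{-1/2}X|=O(\sqrt n)$. The geometric mean of the two bounds is
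\begin{equation}\label{eq:R}
R=O\big(n^{3/4}\sqrt{(\ln n)/t}\,\big).
\end{equation}

\emph{Step 3: a noisy observation costs little entropy.} As in stochastic localization \cite{Eldan}, let $\omega=X+\sigma G$, where $G$ is an independent standard Gaussian vector. We take $\sigma=n^{-1/8}t^{-1/2}$. Since $\E\ell_{M_0}(G)=\E\ell_{M-z}(G)\le r_0\sqrt n$, we have
\[
\E\ell_{M_0}(\omega)\le\mu:=R+\sigma r_0\sqrt n .
\]
Apply Gibbs' inequality with $f=n\ell_{M_0}/\mu$, and then (F1) and (\ref{eq:M}). This yields
\[
e^{h(\omega)}\le n!\,(e\mu/n)^n\vol M_0^\circ\le e\sqrt n\,e^{3\ep n}(\mu/r_0)^n\vol\B .
\]
On the other hand, $e^{h(\sigma G)}=(2\pi e\sigma^2)^{n/2}\ge(\sigma\sqrt n)^n\vol\B$. By (\ref{eq:R}), $R/(\sigma r_0\sqrt n)=O(n^{-1/8}\sqrt{\ln n})$. Therefore
\begin{equation}\label{eq:cond}
h(X\mid\omega)=h(X)+h(\sigma G)-h(\omega)\ge h(X)-4\ep n .
\end{equation}

\emph{Step 4: concentration.} Let $F(y)=\E\ln\E[e^{X\cdot y}\mid\omega]$. This function is convex, and $F\le\Lambda$ by Jensen's inequality. As $\E\omega=0$, we also have
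\[
F(y)=\E\ln\E[e^{-\sigma G\cdot y}\mid\omega]\le\sigma^2|y|^2/2 .
\]
For any $y\in\R^n$ and $y'\in L$, it follows that
\begin{align*}
F((1-\ep)\lambda y)&\le(1-\ep)F(\lambda y')+\ep F\big((1-\ep)\lambda(y-y')/\ep\big)\\
&\le(1+\ep)\lambda-t_1+\frac{\sigma^2\lambda^2}{2\ep}|y-y'|^2 .
\end{align*}
Here $\sigma^2\lambda^2=O(tn^{-1/4})$, and $\E\operatorname{dist}(Y,L)^2\le64\ln(8n/\ep)$ by (F3). Hence
\[
\E F((1-\ep)\lambda Y)\le(1+\ep)\lambda-(1-3\ep)t .
\]
By convexity, the left side does not increase when $Y$ is replaced by $s$. Apply Lemma 3.2 to the conditional laws of $X$ given $\omega$, and use (\ref{eq:cond}). For every $\kappa>0$ we get
\[
h(X)-4\ep n+n\ln\frac{(1-\ep)\lambda}{Z_\kappa}\le\kappa\big((1+\ep)\lambda-(1-3\ep)t\big).
\]
The choice $\kappa=n/((1+\ep)\lambda)$ and Lemma 3.1 give
\[
n\,e^{h(X)/n}\le e^{4\ep}\,\frac{1+\ep}{1-\ep}\,\psi\big((1-3\ep)t/n\big)\le e^{10\ep}\psi(t/n),
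\]
as required. $\hfill\Box$

\begin{lemma}
For large $n$ and every nonsingular $T\in\R^{n\times n}$,
\[
\PP\big(\|TY\|_\infty\le e^{-11\ep}|\det T|^{1/n}\big)<1/(8n).
\]
\end{lemma}
\textbf{Proof.} Scale $T$ so that $|\det T|^{1/n}=e^{11\ep}$. Let $X$ be uniform on the image of the $\ell_1$ unit ball under $T^{\top}$, so that $X\cdot y\le\|Ty\|_\infty$. If the assertion failed, Lemma 3.3 with $t=n$ would give $e^{11\ep}(2^n/n!)^{1/n}\le e^{10\ep}\,2e/n$. This is false for large $n$. $\hfill\Box$

For $(c_1,\ldots,c_k)\in(\R^n)^k$, write $c_0=-(c_1+\cdots+c_k)$. Define
\[
\mathcal V=\Big\{(c_1,\ldots,c_k):\ \PP\big(\max_{0\le j\le k}c_j\cdot Y\le1\big)\ge\frac1{4n}\Big\}.
\]

\begin{lemma}
On $\mathcal V$ we have $\|c_j\|_\infty\le b:=2kn/\ep$ for $0\le j\le k$. Under (\ref{eq:range}), for large $n$,
\[
\vol\mathcal V\le\big(e^{13\ep}\psi(\theta)/n\big)^{kn}.
\]
\end{lemma}
\textbf{Proof.} Since the $c_j$ sum to zero, $\max_jc_j\cdot Y\le1$ implies $|c_j\cdot Y|\le k$ for all $j$. The coordinates of $Y$ are independent with densities at most $1/(4\ep)$. So $1/(4n)\le k/(2\ep\|c_j\|_\infty)$, which is the first claim.

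For a convex body $K$ with $0$ in its interior, let
\[
H(K)=\min_{\xi\in\R^n}\ln\int_Ke^{\xi\cdot c}\,dc .
\]
Let $X_K$ have density proportional to $e^{\xi\cdot c}$ on $K$, where $\xi$ is the minimizer. Then $X_K$ is log-concave, has mean zero, and $h(X_K)=H(K)$. For a smaller such body $K'$, using the same $\xi$ gives
\begin{equation}\label{eq:cut}
H(K')\le H(K)+\ln\PP(X_K\in K').
\end{equation}
We also have
\begin{equation}\label{eq:tuple}
\vol\{(c_1,\ldots,c_k):\ c_0,\ldots,c_k\in K\}\le e^{kH(K)} .
\end{equation}
Indeed, under the uniform law on this set the vectors $c_0,\ldots,c_k$ are exchangeable and sum to zero. Each therefore has mean zero, and so has entropy at most $H(K)$ by Gibbs' inequality. Subadditivity of entropy gives (\ref{eq:tuple}).

Now put
\[
t=\min\{(1-\ep)\ln k,\,n\},\quad H_*=n\ln\frac{e^{12\ep}\psi(\theta)}n,\quad N=\lceil e^tn\ln(2bn)\rceil .
\]
Let $Y^1,\ldots,Y^N$ be independent copies of $Y$. Define
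\[
K^0=[-b,b]^n,\qquad K^{\nu}=K^{\nu-1}\cap\{c:c\cdot Y^\nu\le1\}.
\]
Call step $\nu$ \emph{good} if $H(K^{\nu-1})\le H_*$ or $H(K^\nu)\le H(K^{\nu-1})-e^{-t}$. Lemma 3.1 gives $\psi(t/n)\le e^{2\ep}\psi(\theta)$. So by Lemma 3.3 and (\ref{eq:cut}), each step fails to be good with conditional probability less than $1/(8n)$, given the earlier steps. If all steps are good, then $H(K^N)\le H_*$, because $H(K^0)-Ne^{-t}\le-n\ln n\le H_*$.

Fix a point of $\mathcal V$. Given the earlier steps, with probability at least $1/(4n)-1/(8n)$ step $\nu$ is good and $\max_jc_j\cdot Y^\nu\le1$. Thus with probability at least $(8n)^{-N}$, we have both $H(K^N)\le H_*$ and $c_0,\ldots,c_k\in K^N$. Integrating over $\mathcal V$ and using Fubini's theorem and (\ref{eq:tuple}), we obtain
\[
(8n)^{-N}\vol\mathcal V\le e^{kH_*}.
\]
Finally, $N\ln(8n)/(kn)=O(k^{-\ep}\ln(kn)\ln n)\to0$ by (\ref{eq:range}). $\hfill\Box$

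We now return to the block matrix. Let $B=\frac1m\sum_jA_j$. When $B$ is nonsingular, let $c_{ij}$ be the $i$-th row of $C_j=A_jB^{-1}-I$, regarded as a vector. Then $\sum_jc_{ij}=0$.

\begin{lemma}
Let $n$ be large and let $\A$ satisfy (\ref{eq:good}). Then $B$ is nonsingular, and there is $W=\operatorname{diag}(w_1,\ldots,w_n)$ with $w_i>0$, $\max_iw_i=1$ and $n^4\ln w_i\in\mathbb Z$ such that, for every $i$,
\begin{equation}\label{eq:W}
u_i:=(1+\ep)w_i-e^{-12\ep}\tau\sqrt n\,\Big|\frac{\det W}{\det B}\Big|^{1/n}>0,
\qquad \frac{(Wc_{i1},\ldots,Wc_{ik})}{u_i}\in\mathcal V .
\end{equation}
\end{lemma}
\textbf{Proof.} The matrix $B$ is of the form (\ref{eq:mix}), hence nonsingular. Let $x\ne0$. For each $i$, the interval spanned by the numbers $(A_jB^{-1}x)_i=x_i+c_{ij}\cdot x$ contains their mean $x_i$. Choose the $D_j$ so that the $i$-th component of $\sum_jD_jA_jB^{-1}x$ is the point of this interval nearest to $0$. By (\ref{eq:good}), this vector is nonzero and has maximum norm at least $\tau\sqrt n\|B^{-1}x\|_\infty$. Consequently the open symmetric cones
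\[
\Omega_i=\{x:\ x_i\ne0,\ |x_i|+\operatorname{sgn}(x_i)\,c_{ij}\cdot x>e^{-\ep}\tau\sqrt n\|B^{-1}x\|_\infty\mbox{ for all }j\}
\]
cover $\R^n\setminus\{0\}$.

Let $O_i$ be the set of $w$ in the standard simplex with $\PP(\operatorname{diag}(w)Y\in\Omega_i)>7/(8n)$. These sets cover the simplex, they are relatively open by Fatou's lemma, and $w_i>0$ on $O_i$. By (F4) they have a common point $w$, which is positive. Rescale it so that $\max_iw_i=1$, and round each $\ln w_i$ to the nearest multiple of $n^{-4}$. Rounding changes the law of each coordinate of $WY$ by $O(n^{-4})$ in total variation. So $\PP(WY\in\Omega_i)\ge6/(8n)$ for all $i$, and by symmetry
\[
\PP(WY\in\Omega_i,\ Y_i<0)\ge3/(8n).
\]
Remove the event in Lemma 3.4 for $T=B^{-1}W$. On what remains, which has probability at least $1/(4n)$, we have $Wc_{ij}\cdot Y<u_i$ for all $j$. Summing over $j$ shows that $u_i>0$, and (\ref{eq:W}) follows. $\hfill\Box$

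\begin{theorem}
Under (\ref{eq:range}), for every fixed $\tau\ge0$,
\[
p_\tau^{1/(mn^2)}\le(1+o(1))\,\frac{\psi(\theta)\varphi(\tau)}{\sqrt{2\pi en}} .
\]
\end{theorem}
\textbf{Proof.} First fix $W$, and let $P_W$ be the probability that (\ref{eq:W}) holds for all $i$. Use $(B,C_1,\ldots,C_k)$ as coordinates for $\A$. The Jacobian is $m^{n^2}|\det B|^{kn}$, and the Gaussian density is at most $(2\pi)^{-mn^2/2}e^{-m\|B\|_F^2/2}$.

For a given $B$ with all $u_i>0$, the admissible $(C_1,\ldots,C_k)$ have volume $\prod_i[(u_i^n/\det W)^k\vol\mathcal V]$. Multiplied by $|\det B|^{kn}$, this equals $J^{kn^2}(\vol\mathcal V)^n$, where
\[
J=\Big|\frac{\det B}{\det W}\Big|^{1/n}\Big(\prod_iu_i\Big)^{1/n}.
\]
Put $\rho=\|B\|_F/n$ and $\tau'=e^{-13\ep}\tau$. The geometric mean is superadditive, and $|\det B|^{1/n}\le\rho\sqrt n$. Hence
\[
J\le(1+\ep)|\det B|^{1/n}-e^{-12\ep}\tau\sqrt n\le e^\ep\sqrt n\,(\rho-\tau').
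\]
It follows that $J^{kn^2}e^{-k\|B\|_F^2/2}\le(e^\ep\sqrt{n/e}\,\varphi(\tau'))^{kn^2}$. The remaining factor $e^{-\|B\|_F^2/2}$ integrates to $(2\pi)^{n^2/2}$. By Lemma 3.5,
\begin{equation}\label{eq:PW}
P_W\le m^{n^2}\Big(\frac{e^{14\ep}\psi(\theta)\varphi(\tau')}{\sqrt{2\pi en}}\Big)^{kn^2}.
\end{equation}

Let $\eta=e^{-n^3}/k$. The number of matrices $W$ in Lemma 3.6 with all $w_i\ge\eta$ is at most $(1+n^7+n^4\ln k)^n=e^{o(kn^2)}$.

For any other $W$, there are $i,l$ with $w_i<\eta$ and $w_l=1$. By (\ref{eq:W}) and Lemma 3.5, we then have $|(c_{ij})_l|\le2b\eta$ for $j=1,\ldots,k$. The differences $A_j-B$ are independent of $B$. So, given $B$, these $k$ numbers are jointly Gaussian with covariance $|v|^2(I_k-\mathbf 1\mathbf 1^{\top}/m)$, where $v$ is the $l$-th column of $B^{-1}$. Since $|v|\ge1/\|B\|_F$, their joint density is at most $\sqrt m\,\|B\|_F^k$. Also, $m\|B\|_F^2$ is chi-square with $n^2$ degrees of freedom, so $\E\|B\|_F^k\le((n^2+2k)/m)^{k/2}\le n^k$. All these $W$ together therefore contribute at most
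\[
n^2\sqrt m\,(4b\eta n)^k\le e^{-kn^3/2},
\]
which is smaller than the right side of (\ref{eq:PW}).

By Lemma 3.6, we conclude that
\[
p_\tau^{1/(kn^2)}\le(1+o(1))\,\frac{e^{14\ep}\psi(\theta)\varphi(\tau')}{\sqrt{2\pi en}} .
\]
The right side is at least a constant times $n^{-1/2}$, and $n^{1/m}\to1$. So the exponent may be replaced by $1/(mn^2)$. Now let $\ep\to0$. $\hfill\Box$

For $\tau=0$, this bound is attained in the whole range (\ref{eq:range}).

\begin{theorem}
Under (\ref{eq:range}), the probability of the row $\mathcal W$-property satisfies
\[
p_0^{1/(mn^2)}\sim\frac{\psi(\theta)}{\sqrt{2\pi en}} .
\]
In particular, $p_0^{1/(mn^2)}\sim(2\ln k)^{-1/2}$ if $\ln k=o(n)$.
\end{theorem}
\textbf{Proof.} Only the lower bound remains. Passing to subsequences, we may assume that $\theta\to\theta_0\in[0,\infty]$. If $\theta_0\ge\ln2$, use $p_0\ge d_0$, Proposition 2.2 and Lemma 3.1.

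\emph{Case $\theta_0=0$.} Let $A_j=\sqrt n\,I+\sigma G_j$, where the $G_j$ are independent standard Gaussian matrices and $\sigma=(1-\ep)/\sqrt{2\ln m}$. Each $\sum_jD_jG_j$ is a convex combination of the $m^n$ matrices obtained by taking every row from one of the $G_j$. By (F5), with probability at least $1-2^{-n}$ all of these have norm at most
\[
2\sqrt n+\sqrt{2n\ln(2m)}<\sqrt n/\sigma .
\]
In that event all matrices (\ref{eq:mix}) are nonsingular.

The ratio of the standard Gaussian density to the density of this $\A$ is
\[
\sigma^{mn^2}\exp\Big(\frac12\sum_j\|G_j\|_F^2-\frac12\sum_j\|A_j\|_F^2\Big).
\]
Since $\sigma\to0$, both sums are $(1+o(1))mn^2$ with probability tending to one. Hence $p_0^{1/(mn^2)}\ge(1-o(1))\sigma$. Let $\ep\to0$ and use $\psi(\theta)\sim\sqrt{\pi e/\theta}$.

\emph{Case $0<\theta_0<\ln2$.} Let $\kappa$ solve (\ref{eq:kappa}) for $\theta_0$, and let $\xi$ have density $Z_\kappa^{-1}\cosh^{-\kappa}$. Then
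\[
v:=\E\ln\cosh\xi=1/\kappa-\theta_0,\qquad \kappa e^{h(\xi)}=\kappa Z_\kappa e^{\kappa v}=\psi(\theta_0).
\]
Define
\[
K=\Big\{z\in[-a,a]^n:\ \sum_l\ln\cosh z_l\le vn\Big\}.
\]
Conditioning $\xi$ on $[-a,a]$ strictly lowers the mean of $\ln\cosh\xi$. For a large constant $a$, it changes the entropy by less than $\ep/2$. Apply the law of large numbers to $\ln\cosh$ and to the log-density of $n$ independent conditioned copies. This gives $\vol K\ge e^{n(h(\xi)-\ep)}$ for large $n$.

Let the $z_{ij}$ be independent and uniform on $K$. Put $c_{ij}=(1-2\ep)\kappa z_{ij}/n$ and $A_j=\sqrt n(I+C_j)$, where $C_j$ has rows $c_{ij}$. We claim that $\A$ has the row $\mathcal W$-property with probability tending to one.

The seminorms $f_i(x)=\max_j|c_{ij}\cdot x|$ are independent, and
\begin{equation}\label{eq:lip}
f_i(x)\le a'\|x\|_1/n,\qquad a'=\kappa a .
\end{equation}
Let $\|x\|_\infty\le1$. Since $K$ is invariant under sign changes of the coordinates, $\E e^{z_{ij}\cdot x}=\E\prod_l\cosh((z_{ij})_lx_l)\le e^{vn}$. Markov's inequality gives
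\[
\PP(f_i(x)>1-\ep)\le2m\,e^{vn-(1+\ep)n/\kappa}\le e^{-\ep n/(2\kappa)} .
\]
Take a net of $[-1,1]^n$ with mesh $\ep/(2a')$ in the maximum norm and $e^{O(n)}$ points. The probability that some net point has $f_i>1-\ep$ for more than $\sqrt n$ indices $i$ is at most $e^{O(n)}2^ne^{-\ep n^{3/2}/(2\kappa)}\to0$. Outside this event, (\ref{eq:lip}) shows that
\begin{equation}\label{eq:few}
\#\{i:f_i(x)>1-\ep/2\}\le\sqrt n\quad\mbox{for every }x\in[-1,1]^n .
\end{equation}

Suppose that (\ref{eq:few}) holds but the row $\mathcal W$-property fails. Then some $x\ne0$ has $|x_i|\le f_i(x)$ for all $i$. Let $\nu=\lfloor\sqrt n\rfloor+1$, and let $\mu$ be the $\nu$-th largest of the $|x_i|$. By (\ref{eq:lip}), $\|x\|_\infty\le a'(\mu+\nu\|x\|_\infty/n)$, so $\|x\|_\infty\le2a'\mu$ for large $n$. We may thus scale $x$ so that $\mu=1$. Let $x'$ be its projection onto $[-1,1]^n$. For at least $\nu$ indices $i$,
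\[
f_i(x')\ge f_i(x)-f_i(x-x')\ge1-2a'^2\nu/n .
\]
This contradicts (\ref{eq:few}) for large $n$, and the claim is proved.

Every row of every $A_j$ has squared length at most $n(1+a'/\sqrt n)^2$. So the standard Gaussian density is at least $(2\pi e)^{-mn^2/2}e^{-o(mn^2)}$ on the set over which $\A$ is uniformly distributed. By the claim,
\[
p_0^{1/(mn^2)}\ge(1-o(1))\frac{(1-2\ep)\kappa(\vol K)^{1/n}}{\sqrt{2\pi en}}
\ge(1-o(1))\frac{(1-2\ep)e^{-\ep}\psi(\theta_0)}{\sqrt{2\pi en}} .
\]
Let $\ep\to0$. $\hfill\Box$

We can now answer the question of section 1.

\begin{theorem}
Fix $\tau\ge0$.

\emph{(i)} As $n\to\infty$, the supremum over all row criteria of level $\tau$ satisfies
\[
\sup\Big(\prod_{i=1}^n\gamma(K_i)\Big)^{1/n^2}\sim\sqrt{\frac{2e}{\pi n}}\,\varphi(\tau),
\]
and the criterion (\ref{eq:dd}) attains this rate.

\emph{(ii)} Under (\ref{eq:range}), the conditional probability of diagonal dominance, given the row $\mathcal W$-property, satisfies
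\[
(d_0/p_0)^{1/(mn^2)}\sim2e/\psi(\theta).
\]
This quantity tends to $1$ if and only if $k\ge2^{n-o(n)}$. In that case also $(d_\tau/p_\tau)^{1/(mn^2)}\to1$.
\end{theorem}
\textbf{Proof.} For the upper bound in (i), apply Proposition 2.1 and Theorem 3.1 with $k=2^n$, so that $\psi(\theta)=2e$. For the criterion (\ref{eq:dd}), the quantity in (i) equals $d_\tau^{1/(mn^2)}$ for every $k$. Proposition 2.2 therefore gives the matching lower bound. Part (ii) follows from this value of $d_\tau$, Theorems 3.1 and 3.2, Lemma 3.1 and $d_\tau\le p_\tau$. $\hfill\Box$

\textbf{Remark 3.1} Part (i) assumes no symmetry of the sets $K_i$ and no preferred basis. For example, it covers diagonal dominance after any fixed change of variables. It also covers the spectral test of \cite[Theorem 3.2]{WW} with any fixed majorant of spectral radius less than one. For $\tau=0$, it gives the sharp rate for the product of the solid angles of $n$ convex cones that are not all met by one hyperplane through the origin.

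\section{Numerical examples}

The events above are too rare to be simulated directly, so we evaluate the formulas exactly.

\textbf{Example 4.1} Let $k=n$. Then
\[
p_0^{1/(mn^2)}\sim\frac1{\sqrt{2\ln n}},\qquad d_0^{1/(mn^2)}\sim\sqrt{\frac{2e}{\pi n}} .
\]
Thus $-\ln p_0\sim\frac12n^3\ln\ln n$, whereas $-\ln d_0\sim\frac12n^3\ln n$. By Theorem 3.3 (i), no row criterion improves the latter asymptotics.

\textbf{Example 4.2} We have $Z_2=2$ and $Z_1=\pi$. Taking $\kappa=2$ and $\kappa=1$ in (\ref{eq:kappa}) gives $\theta=\ln2-1/2$ and $\theta=1-\ln2$. This leads to the following limits.
\[
\begin{array}{c|c|c|c}
k&\psi&\sqrt n\,p_0^{1/(mn^2)}&(d_0/p_0)^{1/(mn^2)}\\ \hline
\lfloor(2/\sqrt e)^n\rfloor&e^2&1.788&2/e\approx0.736\\
\lfloor(e/2)^n\rfloor&2\pi&1.520&e/\pi\approx0.865\\
2^n\mbox{ or more}&2e&1.315&1
\end{array}
\]

\textbf{Example 4.3} Suppose that we require $\beta(\A)\le2/(3\sqrt n)$, that is, $\tau=3/2$. The maximum defining $\varphi$ is attained at $\rho=2$, so $\varphi(3/2)=e^{-3/2}/2$. The best rate of a row criterion that certifies this error bound is therefore $1/(e\sqrt{2\pi n})\approx0.147/\sqrt n$, and (\ref{eq:dd}) attains it.

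\section{Conclusion}

In this paper, we have determined the rate per entry of the probability of the row $\mathcal W$-property. Diagonal dominance has the best rate among all row criteria, with or without a prescribed error bound. It has the same rate as the row $\mathcal W$-property itself exactly when the number of blocks is at least $2^{n-o(n)}$.

Three questions are not settled here. The first is the rate for $k$ bounded by a power of $\ln n$, including $k=1$. The second is the exact rate of $p_\tau$ for $\tau>0$ below the threshold. The third is whether diagonal dominance maximizes $\prod_i\gamma(K_i)$ for each fixed $n$.

\end{document}
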